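\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\sub}{\subseteq}
\newcommand{\sm}{\setminus}
\newcommand{\ov}{\overline}
\newcommand{\bn}{\bigskip\noindent}
\newcommand{\mn}{\medskip\noindent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\gl}{\lambda}
\newcommand{\go}{\omega}
\newcommand{\p}{{\cal P}}
\newcommand{\U}{{\cal U}}
\newcommand{\D}{{\cal D}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\uu}{\mathbf{u}}

\title{A Poisson Extension of the BK Inequality\\ for Distinct Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove a BK-type inequality for the random-cluster model with $q\geq 1$ on a finite graph, and more generally for FKG measures whose weights factor over clusters. Fix some increasing properties of a single cluster, and allot each cluster to at most one property that it has. However this is done, the resulting counts are jointly dominated by independent Poisson variables, the $i$th of which vanishes with the probability that no cluster has the $i$th property. This is best possible. Even for $q=1$ it improves on the BK Inequality, and it shows that the probability that no cluster has a given increasing property is at most $e^{-m}$, where $m$ is the expected number of clusters that have it.
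\end{abstract}

\section{Introduction}\label{Intro}

In this note we carry the stochastic domination form of the BK Inequality over to ferromagnetic percolation models, for events witnessed by single clusters. We also strengthen its conclusion, in a way that seems to be new even for independent percolation.

We need a little notation. Let $\N=\{0,1,\ldots\}$ and $[k]=\{1,\ldots,k\}$, and write $\Po(\gl)$ for a Poisson variable with mean $\gl$. A subset of a partially ordered set is \emph{increasing} if it contains everything above any of its elements. For random elements $X,Y$ of $\N^k$ (ordered coordinatewise), $X\preccurlyeq Y$ means that $\Pr(X\in\U)\leq\Pr(Y\in\U)$ for every increasing $\U\sub\N^k$. A \emph{configuration} is a subset $\go$ of a finite set $E$, whose members we call \emph{open}. Increasing events $A_1,\ldots,A_k\sub 2^E$ \emph{occur disjointly} at $\go$ if $\go$ contains disjoint sets $S_1\in A_1,\ldots,S_k\in A_k$.

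Under a product measure, van den Berg and Kesten \cite{BK} showed that two increasing events occur disjointly with probability at most the product of their probabilities. Baron and Kahn \cite{BaK} extended this: the largest number of the $A_i$'s that occur disjointly is dominated by a sum of independent Bernoullis with means $\Pr(A_i)$.

These tools have two shortcomings. The first is that they fail for ferromagnetic models: in the random-cluster model with $q>1$, two parallel edges are strictly positively correlated. The second appears when we count repeated occurrences of one event $A$. The BK Inequality gives only the geometric tail $\Pr(A)^r$. Applying \cite{BaK}, or the earlier lemmas of Erd\H{o}s and Tetali \cite{ET} and Janson \cite{Janson}, to the minimal members of $A$ gives a Poisson-type tail, but its parameter is the expected number of these contained in $\go$. In percolation (think of paths) that number is often exponentially large. We remove both shortcomings for occurrences on distinct clusters.

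Let $H$ be a graph with vertex set $E$. The \emph{clusters} of $\go$ are the vertex sets of the components of $H[\go]$. Say a probability measure $\mu$ on $2^E$ is a \emph{cluster measure} if it is proportional to a strictly positive weight $w$, with $w(\emptyset)=1$, that satisfies the FKG lattice condition
\begin{equation}\label{FKG}
w(S)w(T)\leq w(S\cup T)\,w(S\cap T)\qquad\forall\, S,T\sub E
\end{equation}
and factors over clusters:
\begin{equation}\label{factor}
w(\go)=\prod\{w(C): C\text{ is a cluster of }\go\}.
\end{equation}
The main example is the random-cluster model on a finite multigraph $G=(V,E)$, with $q\geq 1$ and edge parameters $p_e\in(0,1)$. Here $H$ is the line graph of $G$ and
\[
w(\go)=q^{\kappa(\go)-|V|}\prod_{e\in\go}\frac{p_e}{1-p_e},
\]
where $\kappa(\go)$ is the number of components of $(V,\go)$. (See \cite[Chapter 3]{Grimmett}; wired boundary conditions are obtained by identifying vertices.) Other examples are the set of plus spins of a ferromagnetic Ising model on $H$, with arbitrary couplings and external fields, and independent site percolation on $H$.

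A \emph{cluster property} is a family $\p$ of nonempty connected subsets of $E$ that contains every connected superset of each of its members. Examples are ``has at least $n$ vertices,'' ``crosses a given annulus'' and ``contains a noncontractible cycle.'' The event that some cluster lies in $\p$ is increasing, since it says just that $\go$ contains a member of $\p$. Given cluster properties $\p_1,\ldots,\p_k$, an \emph{allotment} for $\go$ gives some of the clusters of $\go$ to indices in $[k]$. Each cluster goes to at most one index, and it can go to $i$ only if it lies in $\p_i$.

\begin{thm}\label{Main}
Let $\mu$ be a cluster measure and $\p_1,\ldots,\p_k$ cluster properties. Let $A_i$ be the event that some cluster lies in $\p_i$, and let $Y_1,\ldots,Y_k$ be independent Poisson variables with means
\[
\gl_i=-\log\mu(\ov{A}_i).
\]
Choose an allotment for each $\go$, in any way at all, and let $N_i$ be the number of clusters given to $i$. Then
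\begin{equation}\label{dom}
(N_1,\ldots,N_k)\preccurlyeq(Y_1,\ldots,Y_k).
\end{equation}
\end{thm}

\bn \textbf{\emph{Remarks.}}
\begin{itemize}
\item[(i)] The variables $\min\{Y_i,1\}$ are independent Bernoullis with means $\mu(A_i)$. So if $X$ is the largest number of the $A_i$'s that can be witnessed by distinct clusters, then
\begin{equation}\label{BKform}
X\preccurlyeq\sum_i\min\{Y_i,1\},
\end{equation}
which is the conclusion of the theorem of Baron and Kahn. In particular,
\begin{equation}\label{product}
\mu(\text{there are distinct clusters }C_1\in\p_1,\ldots,C_k\in\p_k)\leq\prod_i\mu(A_i).
\end{equation}
These hold on every finite graph and for every $q\geq1$, with no mixing assumption. So they apply at a critical point, even a discontinuous one.

\item[(ii)] For $k=1$, let $N$ be the number of clusters with the property and $\alpha=\mu(A_1)$. Then \eqref{dom} replaces the geometric bound $\mu(N\geq r)\leq\alpha^r$ by
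\[
\mu(N\geq r)\leq\Pr\big(\Po(-\log(1-\alpha))\geq r\big).
\]
For fixed $r$ and small $\alpha$ this gains a factor of about $r!$. Nothing better can be said in terms of the $\mu(A_i)$'s. Indeed, let $H$ be edgeless and let $E$ be a disjoint union of $n$-sets $E_1,\ldots,E_k$. Make the elements open independently, those of $E_i$ with probability $1-e^{-\gl_i/n}$, and let $\p_i$ consist of the singletons in $E_i$. If every cluster is allotted, the left side of \eqref{dom} converges in law to the right side as $n\to\infty$.

\item[(iii)] Because its parameter is determined by the probability of non-occurrence, \eqref{dom} is also a \emph{lower} tail bound. With $N$ as in (ii) it gives $\E N\leq\gl_1$, that is,
\begin{equation}\label{lower}
\mu(N=0)\leq e^{-\E N}.
\end{equation}
This has the form of Janson's Inequality \cite{Janson}, but has no correction term for dependence. The geometric bound gives only $\mu(N=0)\leq 1/(1+\E N)$. For example, we have the following.

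\begin{cor}\label{Largest}
In the random-cluster model with $q\geq1$ on a finite graph $G=(V,E)$, let $K_v$ be the vertex set of the component of $v$. Then for each integer $n\geq2$,
\begin{equation}\label{largest}
\mu\big(\max_v|K_v|<n\big)\leq\exp\Big[-\sum_{v\in V}\E\big(|K_v|^{-1}\mathbf{1}_{\{|K_v|\geq n\}}\big)\Big].
\end{equation}
If $c_1m^{-1/2}\leq\mu(|K_v|\geq m)\leq c_2m^{-1/2}$ for all $v$ and all positive integers $m\leq m_0$, then \eqref{largest} is at most $\exp[-c|V|n^{-3/2}]$ for $2\leq n\leq cm_0$, where $c>0$ depends only on $c_1$ and $c_2$.
\end{cor}

For $q=1$ the last hypothesis holds, with $m_0$ of order $|V|^{2/3}$, in the critical window on transitive graphs satisfying the triangle condition \cite[Theorem 1.3]{BCHSS1}. These include hypercubes and tori of high dimension \cite{BCHSS2}. So in that setting the largest component is smaller than $|V|^{2/3}/t$ with probability at most $\exp[-\Omega(t^{3/2})]$, for $t$ larger than a constant. The bounds for this probability in \cite{BCHSS1} and \cite{Hutchcroft} are $O(1/t)$.

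\item[(iv)] By \eqref{dom} there is a coupling with $N_i\leq Y_i$ for all $i$. So the total variation distance between the two sides of \eqref{dom} is at most $\sum(\gl_i-\E N_i)$. Thus a Poisson limit theorem for clusters follows whenever \eqref{lower} is asymptotically tight.

\item[(v)] We cannot drop \eqref{FKG}. Suppose $E=\{1,2\}$ is an edge of $H$, that $\mu$ gives mass nearly $1/2$ to each singleton, and that $\p_i$ is the property of containing $i$. Then $\mu(X\geq1)$ is nearly $1$, while \eqref{BKform} would bound it by about $3/4$. Nor can ``on distinct clusters'' be relaxed to ``disjointly'' when $q>1$, as the two parallel edges show.
\end{itemize}

\bigskip
For product measures the same argument handles one basic case of ordinary disjoint occurrence. For sets of vertices $S$ and $T$, an \emph{$S$--$T$ cut} is a set of edges meeting every $S$--$T$ path.

\begin{thm}\label{Cuts}
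Let $S$ and $T$ be disjoint nonempty sets of vertices of a finite connected graph whose edges are open independently, with probabilities in $(0,1)$. If $X$ is the maximum number of disjoint open $S$--$T$ cuts, then
\[
X\preccurlyeq\Po\big(-\log\Pr(X=0)\big).
\]
\end{thm}

Here $X$ is the passage time from $S$ to $T$ in Bernoulli first-passage percolation. By planar duality, the theorem also applies to the maximum number of edge-disjoint open left-right crossings of a rectangle in $\mathbb{Z}^2$.

We have not been able to prove two natural further statements. One is \eqref{product} for increasing events whose witnesses may each use several clusters. The other is Theorem~\ref{Cuts} for the number of disjoint occurrences of an arbitrary increasing event. Gladkov \cite{Gladkov} has conjectured inequalities of the second kind for disjoint paths between two vertices of a general graph.

\bn {\em \textbf{Historical Note.}} Revealing a cluster and then using monotonicity in the domain is a standard substitute for the BK Inequality when $q\geq1$; see \cite{BC,BHK,DIV} for arguments of this type. It gives the geometric bound in Remark (ii), and it gives \eqref{product} when each $\p_i$ is tied to a specified vertex. For general properties it loses a factor (of 2, when $k=2$), since the best index for a cluster depends on clusters not yet seen. For the Ising model, van den Berg and Gandolfi \cite{BG} proved the product bound for two \emph{arbitrary} events occurring on disjoint spin clusters, which contains the case $k=2$ of \eqref{product} for that model. Alexander \cite{Alexander} proved approximate product bounds for well separated occurrences under mixing hypotheses.

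Our proof combines three earlier ideas. The use of positive association to split one coordinate among several events is from \cite{BaK}, following \cite{BK}. Carrying out such a splitting along a decision tree, for product measures, is from \cite{Gladkov}. The Poisson variables were suggested by Doob's maximal identity (see e.g.\ \cite{NY}): if a nonnegative continuous martingale starts at $1$ and tends to $0$, then the logarithm of its supremum is exponentially distributed.

\section{Proofs}

Both theorems come from a lemma on revealing a configuration one element at a time. It tracks the following quantity. Each index $i$ receives its own independent Poisson supply of future clusters, calculated as if everything revealed so far were closed. It also receives a coin, which accounts for the open elements actually revealed. Since those elements belong to a single cluster, only one index may use its coin.

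To make this precise, fix an increasing $\U\sub\N^k$ and write $\uu_i$ for the $i$th unit vector. For $a,b\in[0,1]^k$ with $a_i\leq b_i$ and $b_i>0$ for all $i$, let $Z_1,\ldots,Z_k,\xi_1,\ldots,\xi_k$ be independent, where $Z_i$ is Poisson with mean $-\log b_i$ and $\xi_i$ is Bernoulli with mean $1-a_i/b_i$. With $Z=(Z_1,\ldots,Z_k)$, set
\[
\Phi(a,b)=\Pr\big(Z\in\U,\ \text{or there is an $i$ with $\xi_i=1$ and }Z+\uu_i\in\U\big).
\]
Note that $\Phi(b,b)=\Pr(Z\in\U)$.

Now let $U$ be a finite set and $\nu$ a strictly positive probability measure on $2^U$ satisfying the lattice condition \eqref{FKG}. Let $A_1,\ldots,A_k\sub 2^U$ be increasing events, none containing $\emptyset$. For $C\sub F\sub U$, define $a(C,F)$ and $b(F)$ in $[0,1]^k$ by
\[
a_i(C,F)=\nu(\ov{A}_i\mid\go\cap F=C),\qquad b_i(F)=a_i(\emptyset,F).
\]
Each $b_i(F)$ is positive, since $\emptyset\in\ov{A}_i$. We use a standard consequence of the lattice condition (e.g.\ \cite[Section 2.2]{Grimmett}): the conditional probability of an increasing event given $\go\cap F=C$ is nondecreasing in $C$. Thus
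\begin{equation}\label{mono}
a(C',F)\leq a(C,F)\leq b(F)\qquad\text{whenever }C\sub C'\sub F.
\end{equation}
For $e\in U\sm F$, the vector $b(F)$ is a convex combination of $b(F\cup\{e\})$ and $a(\{e\},F\cup\{e\})$. So \eqref{mono} also gives
\begin{equation}\label{mono2}
b(F)\leq b(F\cup\{e\}).
\end{equation}

An \emph{exploration} reveals, for one element of $U$ at a time, whether it is open. Which element comes next, and when to stop, are determined by what has been seen so far.

\begin{lemma}\label{Explore}
In this setting, let $F$ be the set of elements revealed by some exploration of a configuration $\go$ with law $\nu$, and let $C=\go\cap F$. Then
\[
\E\,\Phi\big(a(C,F),b(F)\big)\leq\Pr\big((Y_1,\ldots,Y_k)\in\U\big),
\]
where the $Y_i$'s are independent and Poisson with means $-\log\nu(\ov{A}_i)$.
\end{lemma}

\begin{proof}
We need two properties of $\Phi$.

\mn
\emph{Claim 1.} {\em If $a\leq b\leq b'$, then $\Phi(a,b')\leq\Phi(a,b)$.}

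\mn
\emph{Proof of Claim 1.}
Let $\Pi_1,\ldots,\Pi_k$ be independent Poisson processes of rate one on $(0,\infty)$. Let $Z_i$ be the number of points of $\Pi_i$ in $(0,-\log b_i]$, and let $\xi_i$ be the indicator that $\Pi_i$ has a point in $(-\log b_i,-\log a_i]$. (If $a_i=0$, the latter interval is unbounded.) These variables have the joint law used to define $\Phi(a,b)$. Define $Z_i'$ and $\xi_i'$ in the same way, with $b'$ in place of $b$. Then $Z'\leq Z$, so $Z'\in\U$ implies $Z\in\U$.

Suppose instead that $\xi_i'=1$ and $Z'+\uu_i\in\U$. Then $\Pi_i$ has a point in $(-\log b_i',-\log a_i]$. If this point is at most $-\log b_i$, then $Z\geq Z'+\uu_i$, so $Z\in\U$. If not, then $\xi_i=1$, and $Z+\uu_i\in\U$ because $Z\geq Z'$. So the event defining $\Phi(a,b')$ is contained in the one defining $\Phi(a,b)$.

\mn
\emph{Claim 2.} {\em If $a^1\leq a^0\leq b$, $p\in[0,1]$ and $a=pa^1+(1-p)a^0$, then}
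\[
p\,\Phi(a^1,b)+(1-p)\,\Phi(a^0,b)\leq\Phi(a,b).
\]

\mn
\emph{Proof of Claim 2.}
For $z\in\N^k$, let $J(z)=\{i:z+\uu_i\in\U\}$. Conditioning on $Z$, whose law depends only on $b$, gives
\[
1-\Phi(a,b)=\sum_{z\notin\U}\Pr(Z=z)\prod_{i\in J(z)}\frac{a_i}{b_i}.
\]
So it is enough to show that for each $J\sub[k]$,
\[
p\prod_{i\in J}a_i^1+(1-p)\prod_{i\in J}a_i^0\geq\prod_{i\in J}\big(pa_i^1+(1-p)a_i^0\big).
\]
This follows by induction on $|J|$ from the fact that, for $x_1\leq x_0$ and $y_1\leq y_0$,
\begin{align*}
px_1y_1+(1-p)x_0y_0-\big(px_1+(1-p)x_0\big)&\big(py_1+(1-p)y_0\big)\\
&=p(1-p)(x_0-x_1)(y_0-y_1)\geq0.
\end{align*}

\medskip
Now suppose the exploration has so far revealed $F$, has found that $\go\cap F=C$, and is about to reveal $e$. Let $p$ be the conditional probability that $e$ is open, and put
\[
F'=F\cup\{e\},\qquad a^1=a(C\cup\{e\},F'),\qquad a^0=a(C,F').
\]
Then $a(C,F)=pa^1+(1-p)a^0$. By \eqref{mono} and \eqref{mono2}, we have $a^1\leq a^0\leq b(F')$ and $a(C,F)\leq b(F)\leq b(F')$. So Claim 2 and then Claim 1 give
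\begin{align*}
p\,\Phi(a^1,b(F'))+(1-p)\,\Phi(a^0,b(F'))&\leq\Phi(a(C,F),b(F'))\\
&\leq\Phi(a(C,F),b(F)).
\end{align*}
Thus $\Phi(a(C,F),b(F))$ is a supermartingale along the exploration, which takes at most $|U|$ steps. Its initial value is $\Phi(b(\emptyset),b(\emptyset))=\Pr((Y_1,\ldots,Y_k)\in\U)$, and the lemma follows.
\end{proof}

\bigskip
For $U\sub E$, write $\mu_U$ for $\mu$ conditioned on $\go\sub U$; this is the measure on $2^U$ proportional to $w$. Note that for $F\sub U$, conditioning $\mu_U$ on $\go\cap F=\emptyset$ gives $\mu_{U\sm F}$.

\begin{proof}[Proof of Theorem~\ref{Main}]
Let $Y^U$ be a vector of independent Poisson variables with means $-\log\mu_U(\ov{A}_i)$, $i\in[k]$. For $\U\sub\N^k$, let $\D(\U)$ be the set of configurations for which \emph{some} allotment has $(N_1,\ldots,N_k)\in\U$. We show, by induction on $|U|$, that
\begin{equation}\label{ind}
\mu_U(\D(\U))\leq\Pr(Y^U\in\U)\qquad\text{for every increasing }\U\sub\N^k.
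\end{equation}
The case $U=E$ implies the theorem. If $U=\emptyset$, then both sides of \eqref{ind} are the indicator of $0\in\U$.

Suppose $U\neq\emptyset$, fix an ordering of $U$, and explore a configuration $\go$ with law $\mu_U$ as follows. Reveal the first element of $U$. After that, as long as some unrevealed element of $U$ is adjacent in $H$ to a revealed open element, reveal the first such element. When this stops, the revealed set $F$ is nonempty, $C=\go\cap F$ is either empty or connected, and no element of $U\sm F$ is adjacent to $C$.

Condition on $(C,F)$, and let $\eta=\go\sm F$ and $I=\{i:C\in\p_i\}$. The clusters of $\go$ are those of $\eta$, together with $C$ if it is nonempty. This has three consequences.
\begin{itemize}
\item[$\circ$] By \eqref{factor}, $w(\go)=w(C)w(\eta)$. So $\eta$ has law $\mu_{U\sm F}$.
\item[$\circ$] We have $\go\in\D(\U)$ iff $\eta\in\D(\U')$, where $\U'$ is the increasing set
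\[
\U'=\{z\in\N^k: z\in\U,\text{ or }z+\uu_i\in\U\text{ for some }i\in I\}.
\]
\item[$\circ$] In the notation of Lemma~\ref{Explore}, with $\nu=\mu_U$, we have $b_i(F)=\mu_{U\sm F}(\ov{A}_i)$. Moreover $a_i(C,F)=0$ for $i\in I$, and $a_i(C,F)=b_i(F)$ for $i\notin I$.
\end{itemize}
The last of these says that, in the definition of $\Phi(a(C,F),b(F))$, the vector $Z$ has the law of $Y^{U\sm F}$ and $\xi_i$ is the indicator of $i\in I$. So the inductive hypothesis, applied to $U\sm F$ and $\U'$, gives
\[
\mu_U(\D(\U)\mid C,F)=\mu_{U\sm F}(\D(\U'))\leq\Pr(Y^{U\sm F}\in\U')=\Phi(a(C,F),b(F)).
\]
Taking expectations and applying Lemma~\ref{Explore} yields \eqref{ind}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Largest}]
Apply \eqref{lower} to the property of spanning at least $n$ vertices. Since $n\geq2$, the clusters with this property correspond to the components of $(V,\go)$ of size at least $n$. Their number is $\sum_v|K_v|^{-1}\mathbf{1}_{\{|K_v|\geq n\}}$, which gives \eqref{largest}.

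For the second assertion, let $L=\lceil(2c_2/c_1)^2\rceil$. If $Ln\leq m_0$, then
\[
\mu(n\leq|K_v|<Ln)\geq c_1n^{-1/2}-c_2(Ln)^{-1/2}\geq\tfrac12c_1n^{-1/2}.
\]
So each summand in \eqref{largest} is at least $c_1n^{-3/2}/(2L)$, and we may take $c=\min\{1,c_1/2\}/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Cuts}]
Let $E$ be the edge set and $\mu$ the given product measure. Let $\tau(\go)$ be the least number of open edges on an $S$--$T$ path. Then $X\leq\tau$, and $X\geq1$ iff $\tau\geq1$. Write $A$ for the increasing event $\{\tau\geq1\}$, and note that $\emptyset\notin A$ since the graph is connected. It is enough to show that for every $U\sub E$ and integer $r\geq1$,
\begin{equation}\label{ind2}
\mu_U(\tau\geq r)\leq\Pr\big(\Po(-\log\mu_U(\ov{A}))\geq r\big).
\end{equation}
We again use induction on $|U|$. If some $S$--$T$ path avoids $U$ (as is true when $U=\emptyset$), then the left side is zero. So assume there is no such path.

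At any stage of an exploration of $U$, call an edge \emph{known closed} if it lies outside $U$ or has been revealed to be closed. Let $R$ be the set of vertices joined to $S$ by (possibly trivial) paths of known closed edges. As long as $R\cap T=\emptyset$ and some unrevealed edge of $U$ has exactly one end in $R$, reveal the first such edge. By our assumption and connectivity, at least one edge is revealed. Let $F$ and $C$ be as in Lemma~\ref{Explore}, with $\nu=\mu_U$, $k=1$, $A_1=A$ and $\U=\{r,r+1,\ldots\}$. By that lemma, we need only show that when the exploration stops,
\begin{equation}\label{leaf}
\mu_U(\tau\geq r\mid C,F)\leq\Phi(a(C,F),b(F)).
\end{equation}

If $R$ meets $T$, then $\tau=0$ and \eqref{leaf} is trivial. Otherwise every edge with exactly one end in $R$ has been revealed and is open, so $a(C,F)=0$. In this case we also have
\[
\tau(\go)\leq1+\tau(\go\sm F).
\]
To see this, take an optimal path for $\go\sm F$, and replace its part up to its last vertex in $R$ by a path of known closed edges from $S$. Every edge of $F$ has an end in $R$, so the part that remains uses at most one edge of $F$.

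Given $(C,F)$, the configuration $\go\sm F$ has law $\mu_{U\sm F}$, and $b(F)=\mu_{U\sm F}(\ov{A})$. So the inductive hypothesis (or a trivial bound, if $r=1$) gives
\[
\mu_U(\tau\geq r\mid C,F)\leq\Pr\big(\Po(-\log b(F))+1\geq r\big)=\Phi(0,b(F)),
\]
which is \eqref{leaf}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alexander}
K.~S. Alexander.
\newblock Separated-occurrence inequalities for dependent percolation and {I}sing models.
\newblock arXiv:math/0210015, 2002.

\bibitem{BaK}
J.~D. Baron and J.~Kahn.
\newblock A natural extension of the {BK} inequality.
\newblock arXiv:1905.02883, 2019.

\bibitem{BG}
J.~{van den} Berg and A.~Gandolfi.
\newblock {BK}-type inequalities and generalized random-cluster representations.
\newblock {\em Probab. Theory Related Fields}, 157:157--181, 2013.

\bibitem{BHK}
J.~{van den} Berg, O.~H\"aggstr\"om, and J.~Kahn.
\newblock Some conditional correlation inequalities for percolation and related processes.
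\newblock {\em Random Structures Algorithms}, 29(4):417--435, 2006.

\bibitem{BK}
J.~{van den} Berg and H.~Kesten.
\newblock Inequalities with applications to percolation and reliability.
\newblock {\em J. Appl. Probab.}, 22(3):556--569, 1985.

\bibitem{BC}
C.~Borgs and J.~T. Chayes.
\newblock The covariance matrix of the {P}otts model: a random cluster analysis.
\newblock {\em J. Stat. Phys.}, 82:1235--1297, 1996.

\bibitem{BCHSS1}
C.~Borgs, J.~T. Chayes, R.~{van der} Hofstad, G.~Slade, and J.~Spencer.
\newblock Random subgraphs of finite graphs: {I}. {T}he scaling window under the triangle condition.
\newblock {\em Random Structures Algorithms}, 27(2):137--184, 2005.

\bibitem{BCHSS2}
C.~Borgs, J.~T. Chayes, R.~{van der} Hofstad, G.~Slade, and J.~Spencer.
\newblock Random subgraphs of finite graphs: {II}. {T}he lace expansion and the triangle condition.
\newblock {\em Ann. Probab.}, 33(5):1886--1944, 2005.

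\bibitem{DIV}
H.~Duminil-Copin, D.~Ioffe, and Y.~Velenik.
\newblock A quantitative {B}urton--{K}eane estimate under strong {FKG} condition.
\newblock {\em Ann. Probab.}, 44(5):3335--3356, 2016.

\bibitem{ET}
P.~Erd\H{o}s and P.~Tetali.
\newblock Representations of integers as the sum of $k$ terms.
\newblock {\em Random Structures Algorithms}, 1(3):245--261, 1990.

\bibitem{Gladkov}
N.~Gladkov.
\newblock Percolation inequalities and decision trees.
\newblock arXiv:2408.08457, 2024.

\bibitem{Grimmett}
G.~R. Grimmett.
\newblock {\em The Random-Cluster Model}, volume 333 of {\em Grundlehren der mathematischen Wissenschaften}.
\newblock Springer, Berlin, 2006.

\bibitem{Hutchcroft}
T.~Hutchcroft.
\newblock Power-law bounds for critical long-range percolation below the upper-critical dimension.
\newblock {\em Probab. Theory Related Fields}, 181:533--570, 2021.

\bibitem{Janson}
S.~Janson.
\newblock Poisson approximation for large deviations.
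\newblock {\em Random Structures Algorithms}, 1(2):221--229, 1990.

\bibitem{NY}
A.~Nikeghbali and M.~Yor.
\newblock Doob's maximal identity, multiplicative decompositions and enlargements of filtrations.
\newblock {\em Illinois J. Math.}, 50:791--814, 2006.

\end{thebibliography}

\end{document}
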